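# Lower Bounds and Tractability Dichotomies for Binary Bilevel Linear Programs with Small Constraint Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bilevel linear programs with binary variables at both levels and nonnegative integer constraint coefficients bounded by a constant. The dynamic program of Zhang and Özaltın tabulates the value function over all right-hand sides. With $n$ variables and $m$ constraints, this table can have $n^{\Theta(m)}$ entries. We determine when $m$ can be removed from the exponent.

We consider any class of instances specified by its permitted constraint columns, with unit vectors always permitted. The convex hulls of the bilevel feasible solutions have polynomial-size extended formulations if and only if the circuits of the permitted columns have bounded length. In that case the problem is solvable in polynomial time. Otherwise it is W[1]-hard in $m$, provided that the class is recursively enumerable. For totally unimodular classes with the follower's objective written in unary, the same dichotomy holds with branch-width in place of circuit length. We also construct transportation instances for which every extended formulation is at least as large as the seventh root of the table size. The bounds on formulations use no complexity assumption.

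**Keywords:** Bilevel Programming; Value Functions; Parameterized Complexity; Extended Formulations

## 1 Introduction

In a bilevel program, a *leader* commits to a decision and a *follower* responds by solving an optimization problem of its own. When the two share resources, the leader influences the follower only through the right-hand side that is left over. The response can then be summarized by a value function of that right-hand side.

Zhang and Özaltın [24] developed this approach for discrete bilevel linear programs (DBLPs), building on dynamic programs for the bilevel knapsack problem [4]. They gave one algorithm for integer followers and another for binary followers. Both fill a table indexed by the set $\mathbf B$ of all right-hand sides, and both were used with at most seven constraints. Even for 0–1 matrices, $|\mathbf B|$ can be $n^{\Theta(m)}$. A single-level program does not need such a table, since with bounded coefficients it is solvable in time $f(m)$ times a polynomial [10].

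We determine when the bilevel problem admits a similar improvement. We fix a class of nonnegative integer matrices with bounded entries, each containing the unit vectors. Both players have binary variables and may use any number of copies of the columns of one such matrix. Our results are as follows; the hardness statements assume that the class is recursively enumerable.

- If the circuits of the class have bounded length, the problem has a polynomial-time algorithm and polynomial-size extended formulations. Otherwise it is W[1]-hard in $m$ and has no extended formulations of size $f(m)n^{O(1)}$ (Theorem 1).
- For totally unimodular classes with the follower's objective in unary, the dividing line is bounded branch-width (Theorem 2).
- For some transportation instances, the smallest extended formulation has size between $|\mathbf B|^{1/7}$ and $2n|\mathbf B|$ (Theorem 3).

For example, the problem is hard even if every variable uses one unit of a single resource or one unit of all resources. In contrast, it is fixed-parameter tractable in $m$ for every class when the follower's variables are general nonnegative integers (Proposition 6). Thus the two algorithms of [24], which have the same running time bound, address problems of different complexity unless FPT = W[1].

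We next discuss the closest earlier work. Caprara et al. [5] proved that bilevel knapsack problems with large coefficients are $\Sigma_2^p$-complete, and Sugishita and Carvalho [23] established completeness for general bilevel integer programs. Köppe et al. [16] gave polynomial algorithms in fixed dimension. A recent preprint [22] treats the parameterized complexity of continuous bilevel programs and proves W[P]-completeness in the number of follower variables. Lozano et al. [17] represented the follower's value function by a network.

Outside bilevel programming, Froese et al. [11] proved that positivity of two-layer ReLU networks is W[1]-hard in the input dimension. They used spike functions of sums of coordinates, and our leader's objective plays the same role. Grohe [14] obtained a dichotomy for constraint satisfaction by excluding grids, which is the model for Theorem 2. Correlation polytopes were used for parameterized and structural bounds on formulations in [2, 12]. Cunningham and Geelen [6] solved single-level integer programs by dynamic programming over branch decompositions.

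Our results differ from these because they classify the constraint matrices of bilevel programs. To our knowledge, no such classification was known. The lower bounds come from a construction, valid inside any matrix, that lets the leader choose the follower's marginal profits. The algorithms add a certificate of the follower's optimality to the states used in [6].

Section 2 gives the model and the known results that we use. Section 3 develops the lower bounds, and Section 4 the algorithms. Section 5 combines them and examines the assumptions. Section 6 lists open questions.

## 2 Model formulation

The problem of interest is

$$(DBLP):\quad \max\left\{c^Tx+d^Ty \;\middle|\; x\in\mathbb B^{n_1},\ y\in\operatorname{argmax}\{t^Ty \mid Ay\le b-Bx,\ y\in\mathbb Y\}\right\}.$$

All data are integral. The matrices $A$ and $B$ have $m$ rows, and $A$, $B$ and $b$ are nonnegative. Except in Proposition 6, $\mathbb Y=\mathbb B^{n_2}$. We write $n=n_1+n_2$ and $\mathbf B=\{\beta\in\mathbb Z^m\mid \mathbf 0\le\beta\le b\}$. We also call the follower's variables *items* and the entries of $t$ their *profits*.

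The feasible pairs $(x,y)$ form the inducible region $IR$, and we let $P=\operatorname{conv}(IR)$. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system, possibly with additional variables and equations, that projects onto $P$.

Hardness refers to deciding whether the optimal value reaches a given threshold, with parameter $m$. We reduce from finding a clique of size $h$, which is W[1]-complete with parameter $h$ [8].

**Definition 1.** *A column class $\mathcal E$ is a set of matrices with entries in $\{0,\dots,\Delta\}$, for a constant $\Delta$. The columns of each matrix are distinct and nonzero, and include all unit vectors. An instance belongs to $DBLP(\mathcal E)$ if some $E\in\mathcal E$ contains every column of $A$ and of $B$.*

We denote the columns of $E$ by $\alpha_j$, and the submatrix with columns in $J$ by $E_J$. A *circuit* of $E$ is a nonzero integer vector in $\ker E$ with coprime entries and inclusion-minimal support. Its *length* is the size of its support. Let $\ell(E)$ be the largest length, or zero if there is no circuit. The circuits span $\ker E$. If $E$ is totally unimodular (TU), their entries are $0,\pm1$.

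A *branch decomposition* of $E$ is a tree whose inner nodes have degree three and whose leaves are the columns. Each edge splits the columns into sets $J$ and $\bar J$, and has width
$$\dim(\operatorname{span}E_J\cap\operatorname{span}E_{\bar J}).$$
The *branch-width* $\operatorname{bw}(E)$ is the minimum, over all decompositions, of the largest width of an edge. A matrix obtained from $E$ by deleting and repeating columns has circuit length at most $\max\{\ell(E),2\}$ and branch-width at most $\max\{\operatorname{bw}(E),1\}$.

**Proposition 1.** *The following results are known.*

(i) *[15] The correlation polytope $\mathrm{COR}(k)=\operatorname{conv}\{\xi\xi^T\mid\xi\in\mathbb B^k\}$ has extension complexity at least $1.5^k$.*

(ii) *Let $K$ be the largest $\ell_1$-norm in the Graver basis of an integer matrix $C$. Every integer $g\in\ker C$ is a sum of integer vectors $g'\in\ker C$ with $\|g'\|_1\le K$, $g'_jg_j\ge0$ and $|g'_j|\le|g_j|$ for all $j$. The number $K$ is bounded by a function of the largest $\ell_1$-norm of a circuit [3]. If $C$ has $m$ rows and entries of absolute value at most $\Delta$, then $K\le(2m\Delta+1)^m$ [9].*

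(iii) *Branch-width is bounded by a function of the largest circuit length [7]. For matrices of bounded branch-width, a decomposition of bounded width can be found in polynomial time [20].*

(iv) *[13] For every planar graph $G$, every binary matroid of sufficiently large branch-width has the cycle matroid of $G$ as a minor. Column matroids of TU matrices are binary.*

(v) *(Camion; see [21]) Two TU matrices with the same column matroid have the same row space after some columns are multiplied by $-1$.*

## 3 Lower bounds

In this section, we fix a matrix $E$ from a column class. Constants in $O(\cdot)$ may depend on $E$. We first reduce a question about prices to the DBLP, and then encode tuples by prices.

### 3.1 Selecting the follower's prices

For a set $J$ of columns, a *price vector* is a vector $\theta=(\pi^T\alpha_j)_{j\in J}$ with $\pi\in\mathbb R^m$. Equivalently, $g^T\theta=0$ for every circuit $g$ of $E_J$. A *list system* consists of $J$ and a finite nonempty set $S_j\subset\mathbb Z$ for each $j\in J$. Let $\Theta$ be the set of price vectors in $\prod_j S_j$.

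We associate an instance with each list system. Let $r=|J|$, and let $H$ be the largest absolute value in the lists. Let $\Gamma$ be the largest absolute entry of a circuit of $E$, or one if there is no circuit. Set
$$L=r\Gamma+2,\qquad M=m!\,\Delta^mLH+2,\qquad p_{j\sigma}=M\mathbf 1^T\alpha_j+L\sigma .$$
For each $j\in J$ and $\sigma\in S_j$, the follower has a *block* of $2\Gamma$ items with column $\alpha_j$:

- $\Gamma$ *plus items*, with profit $p_{j\sigma}+1$ and $d$-value $+1$;
- $\Gamma$ *minus items*, with profit $p_{j\sigma}-1$ and $d$-value $-1$.

Let $b=A\mathbf 1$ and $c=\mathbf 0$. For each row $i$, the leader has $b_i$ variables with column $e_i$. Hence the leader can produce any right-hand side in $\mathbf B$.

For $\theta\in\prod_jS_j$, let $y(\theta)$ select all items of the blocks $(j,\sigma)$ with $\sigma>\theta_j$, together with the plus items of the blocks $(j,\theta_j)$.

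**Lemma 1.**

(i) *Every $(x,y)\in IR$ satisfies $d^Ty\le r\Gamma$. If equality holds, then $y=y(\theta)$ for some $\theta\in\Theta$.*

(ii) *For every $\theta\in\Theta$, we have $d^Ty(\theta)=r\Gamma$, and $y(\theta)$ is the unique optimal response to some $x$.*

*Proof.* (i) An optimal response never selects an item while omitting a more profitable item with the same column. Order the items with column $\alpha_j$ by decreasing profit. Since $L>2$, their $d$-values form alternating runs of $\Gamma$ entries $+1$ and $\Gamma$ entries $-1$. These items therefore contribute at most $\Gamma$, with equality only when the selection ends with a complete run of plus items. Thus $d^Ty\le r\Gamma$, and equality implies $y=y(\theta)$ for some $\theta\in\prod_jS_j$.

Let $g$ be a circuit of $E_J$. In block $(j,\theta_j)$, add $g_j$ minus items if $g_j>0$, and remove $|g_j|$ plus items if $g_j<0$. This leaves $Ay$ unchanged and changes the profit by $Lg^T\theta-\|g\|_1$. Optimality gives
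$$Lg^T\theta\le\|g\|_1\le r\Gamma<L .$$
Since $g^T\theta$ is an integer, $g^T\theta\le0$. The same argument applies to $-g$. Hence $\theta\in\Theta$.

(ii) The value of $d^Ty(\theta)$ is immediate. Cramer's rule, applied to a largest nonsingular submatrix of $E_J$, gives $\pi$ with $\pi^T\alpha_j=\theta_j$ for $j\in J$ and $\|\pi\|_\infty\le m!\,\Delta^mH$. Then $\bar\pi=L\pi+M\mathbf 1$ is nonnegative, and $\bar\pi^T\alpha_j=p_{j\theta_j}$.

Let the leader produce $\beta=Ay(\theta)$. Every feasible response $y$ satisfies
$$t^Ty\le\bar\pi^T\beta+(t-A^T\bar\pi)^Ty,$$
with equality for $y(\theta)$. The entries of $t-A^T\bar\pi$ are $L(\sigma-\theta_j)\pm1$. They are positive on the items selected by $y(\theta)$ and negative on all others. Thus $y(\theta)$ is the unique optimum. □

### 3.2 Cliques and correlation polytopes

Let $h,q\ge2$ and $Q=\{0,\dots,q-1\}$.

**Definition 2.** *An $(h,q)$-encoding is a list system with $|S_j|\le q^2$ for all $j$, together with a surjective map $u:\Theta\to Q^h$ that has the following property. There are distinct columns $j(k,k')$, $1\le k<k'\le h$, and bijections $\rho_{kk'}:S_{j(k,k')}\to Q^2$ such that*
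$$\rho_{kk'}(\theta_{j(k,k')})=(u_k(\theta),u_{k'}(\theta))\quad\text{for all }\theta\in\Theta .$$

Thus each pair of entries of the tuple can be read from a single price. The associated instance has $n=O(q^2)$ and $\|t\|_\infty=O(H)$.

**Lemma 2.** *Consider an $(h,q)$-encoding.*

(i) *If $q$ is a power of two, its instance satisfies $\operatorname{xc}(P)\ge q^{h\log_21.5}\ge q^{h/2}$.*

(ii) *Let $G$ be a simple graph on $Q$ with at least one edge. Delete from each $S_{j(k,k')}$ the values that $\rho_{kk'}$ does not map to adjacent vertices. The instance of the resulting list system has optimal value $r\Gamma$ if and only if $G$ has a clique of size $h$.*

*Proof.* (i) By Lemma 1, the equation $d^Ty=r\Gamma$ defines a face of $P$ whose projection on $y$ is $\operatorname{conv}\{y(\theta)\mid\theta\in\Theta\}$. Fix one plus item and one minus item in block $(j,\sigma)$. At $y(\theta)$, the difference of their variables is one if $\theta_j=\sigma$ and zero otherwise. Hence every function of a single $\theta_j$ is a linear function of $y(\theta)$.

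Write $u(\theta)$ as a vector $\xi$ of $h\log_2q$ bits. Each entry of $\xi\xi^T$ depends on at most two entries of $u(\theta)$, so it is a function of a single $\theta_j$. Since $u$ is surjective, a linear map sends the face onto $\mathrm{COR}(h\log_2q)$. Taking faces and linear images does not increase extension complexity, so Proposition 1(i) gives the bound.

(ii) The price vectors that remain are exactly those for which $u(\theta)$ lists $h$ pairwise adjacent vertices. The claim follows from Lemma 1. □

### 3.3 Three encodings

Our first encoding uses one long circuit. It adapts the standard reduction from cliques to sums [1].

**Lemma 3.** *If $\ell(E)\ge h+\binom h2$, then $E$ has an $(h,q)$-encoding with $H=O(q^{h^2})$ for every $q$.*

*Proof.* Let $g$ be a longest circuit and $J$ its support. Then $g$ spans $\ker E_J$. Put $\Lambda=\prod_{j\in J}|g_j|$ and write $\theta_j=(\Lambda/g_j)s_j$. The vector $\theta$ is a price vector if and only if $\sum_js_j=0$.

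Assign distinct numbers $N_{kk'}\in\{1,q,\dots,q^{h(h-1)-1}\}$ to the ordered pairs $k\ne k'$. Choose distinct columns $j(k)$ and $j(k,k')$ in $J$, and permit the values
$$s_{j(k)}=-u_k\sum_{k'\ne k}N_{kk'},\qquad s_{j(k,k')}=v_{kk'}N_{kk'}+v_{k'k}N_{k'k},$$
where $u_k,v_{kk'},v_{k'k}\in Q$. For the other columns, permit only zero. Then
$$\sum_js_j=\sum_{k\ne k'}(v_{kk'}-u_k)N_{kk'} .$$
Each coefficient has absolute value less than $q$. If the sum vanishes, a nonzero coefficient of the lowest power would have to be divisible by $q$, which is impossible. Hence the sum vanishes if and only if $v_{kk'}=u_k$ for all $k\ne k'$. This gives the required encoding. □

The second encoding uses small numbers. Values travel along the rows and columns of a grid, as in the tiling reductions of Marx [19].

**Lemma 4.** *For every $h$ there is a number $w_h$ with the following property. If $E$ is TU and $\operatorname{bw}(E)\ge w_h$, then $E$ has an $(h,q)$-encoding with $H<q^2$ for every $q$.*

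*Proof.* Let $G_h$ be the planar digraph on $\{0,\dots,h\}^2$ with

- horizontal arcs $(k-1,k')\to(k,k')$;
- vertical arcs $(k,k'-1)\to(k,k')$;
- diagonal arcs $(k-1,k'-1)\to(k,k')$.

A *tension* assigns to each arc the potential of its head minus that of its tail, for some choice of vertex potentials.

Choose $w_h$ by Proposition 1(iv). Then the cycle matroid of $G_h$ arises from $E$ by contracting a column set $J_0$, keeping a set $J_1$, and deleting the rest. Take $J=J_0\cup J_1$, and give each column of $J_0$ the list $\{0\}$.

Pivot on a maximal independent subset of $J_0$. Then delete the pivot rows and all columns outside $J_1$. The resulting matrix is TU and represents the minor. Its row space consists of the restrictions to $J_1$ of the price vectors that vanish on $J_0$. By Proposition 1(v), this is the space of tensions of $G_h$, up to the signs of coordinates. We absorb these signs into the lists.

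Give horizontal arcs the list $Q$, and vertical arcs the list $qQ$. Give the diagonal arc entering $(k,k')$ the list $\{0,\dots,q^2-1\}$ if $k\ne k'$, and the list $(q+1)Q$ if $k=k'$.

Consider a tension that respects the lists. In each unit square, the difference between the two horizontal values equals, up to sign, the difference between the two vertical values. The former has absolute value less than $q$, and the latter is divisible by $q$. Both are therefore zero.

It follows that all horizontal arcs from position $k-1$ to $k$ carry one value $u_k\in Q$. Likewise, all vertical arcs from position $k'-1$ to $k'$ carry one value $qu'_{k'}$. The diagonal arc entering $(k,k')$ carries $u_k+qu'_{k'}$. The lists for $k=k'$ force $u'=u$, so this value determines $(u_k,u_{k'})$.

Finally, every $u\in Q^h$ occurs: give vertex $(k,k')$ the potential $\sum_{i\le k}u_i+q\sum_{i\le k'}u_i$. □

The third encoding needs only $2h$ rows. Let $T_h$ be the transportation matrix with columns $e_k$, $e_{h+k}$ and $e_k+e_{h+k'}$ for $1\le k,k'\le h$. This matrix is TU.

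**Lemma 5.** *The matrix $T_h$ has an $(h,q)$-encoding with $H<q^2$ for every $q$.*

*Proof.* Give $e_k$ the list $Q$, and $e_{h+k}$ the list $qQ$. Denote their prices by $u_k$ and $qu'_k$. The price of $e_k+e_{h+k'}$ is then $u_k+qu'_{k'}$. Give this column the list of the diagonal arc entering $(k,k')$ in Lemma 4. The permitted price vectors are exactly those with $u'=u\in Q^h$. □

## 4 Dynamic programming algorithms

In this section, the entries of $A$ and $B$ are bounded by a constant $\Delta$. We may assume that $b_i\le\Delta n$, because a larger bound is redundant. For each row $i$, give the follower $b_i+1$ binary slack variables with column $e_i$ and zero objective coefficients. The constraints become
$$Cz=b,\qquad z\in\mathbb B^N,$$
where $N$ is polynomial in $n+m$. The bilevel feasible vectors $z$ project onto $IR$.

Suppose that $C$ has bounded branch-width. By Proposition 1(iii), we can compute a decomposition of constant width $w$. Root it by subdividing an edge. For a node $v$, let $J_v$ be the set of variables below $v$, and let
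$$W_v=\operatorname{span}C_{J_v}\cap\operatorname{span}C_{\bar J_v}.$$
Then $\dim W_v\le w$, and $W_v=\{\mathbf 0\}$ at the root.

We will use the following counting bound. An affine space of dimension at most $w$ contains at most $(2R+1)^w$ integer points of maximum norm at most $R$. Indeed, some set of at most $w$ coordinates determines all the others.

### 4.1 The common framework

In both algorithms, we choose a *state* at each leaf $j$, which includes the value of $z_j$. The state of an inner node is computed in polynomial time from the states of its children. A choice of leaf states is *accepted* if no node rejects it. The following lemma is a case of the construction of Martin et al. [18].

**Lemma 6.** *Suppose that the leaf states are given and at most $\Sigma$ unrejected states can occur at any node. Then a linear function can be maximized over the vectors $z$ of accepted choices in time polynomial in $\Sigma$ and the input size. Their convex hull has extension complexity $O(N\Sigma^2)$.*

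*Proof.* For optimization, work from the leaves to the root and keep the best partial objective value for each state.

For the formulation, introduce a nonnegative variable for each unrejected leaf state, and for each unrejected pair of child states at an inner node. Require the variables at the root to sum to one. For each other node and each of its states, require the total weight producing that state to equal the total weight using it at the parent.

Every accepted choice gives a solution of this system. Conversely, given a solution, sample a pair at the root according to its weight. Continue downward, at each node sampling in proportion to weight among the options that produce the required state. This yields a distribution on accepted choices with the given weights as marginals. Hence the system projects onto the convex hull. □

Each state contains the partial sum $s_v=C_{J_v}z_{J_v}$. We reject it unless $b-s_v\in\operatorname{span}C_{\bar J_v}$. No solution of $Cz=b$ fails this test, and at the root the test is exactly $Cz=b$. The unrejected sums lie in a translate of $W_v$, so there are at most $(2\Delta N+1)^w$ of them. It remains to certify the follower's optimality.

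### 4.2 Matrices with short circuits

**Proposition 2.** *Fix $\ell\ge2$ and $\Delta$. If $[A\ B\ I]$ has entries at most $\Delta$ and circuits of length at most $\ell$, then the DBLP is solvable in polynomial time, and $\operatorname{xc}(P)\le(n+m)^{O(1)}$.*

*Proof.* By Cramer's rule, the circuits of $C$ have $\ell_1$-norm at most $\ell!\,\Delta^{\ell-1}$. By Proposition 1(ii) and (iii), the Graver norm $K$ and the width $w$ are bounded by constants.

A *move* at $z$ is an integer vector $g$, supported on the follower's variables, such that $z+g$ is binary. The response in $z$ is optimal if and only if no move satisfies $Cg=\mathbf 0$ and $t^Tg>0$. When such a move is decomposed by Proposition 1(ii), every summand is a move, and some summand has positive profit. It therefore suffices to consider moves with $\|g\|_1\le K$.

For $\rho\in W_v\cap\mathbb Z^m$ and $0\le\nu\le K$, define
$$G_v(\rho,\nu)=\max\{t^Tg\mid g\text{ is a move supported on }J_v,\ Cg=\rho,\ \|g\|_1=\nu\},$$
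with value $-\infty$ if there is no such move. This table depends only on $z_{J_v}$. We include it in the state of $v$.

Let $v'$ and $v''$ be the children of $v$, and split a move supported on $J_v$ as $g=g'+g''$. If $Cg\in W_v$, then $Cg'=Cg-Cg''$ lies in the span of the columns outside $J_{v'}$. Hence $Cg'\in W_{v'}$, and similarly $Cg''\in W_{v''}$. Conversely, moves on the two children always combine into a move. Therefore
$$G_v(\rho,\nu)=\max_{\rho'+\rho''=\rho,\ \nu'+\nu''=\nu}\left\{G_{v'}(\rho',\nu')+G_{v''}(\rho'',\nu'')\right\}.$$
At the root, we reject if $G_v(\mathbf 0,\nu)>0$ for some $\nu$. Exactly the bilevel feasible vectors are accepted.

A finite entry requires $\|\rho\|_\infty\le K\Delta$. Thus at most $(K+1)(2K\Delta+1)^w$ positions can be finite, which is a constant. Each finite entry is a signed sum of at most $K$ profits, so it has at most $(2N+1)^K$ possible values. The number of states is therefore polynomial in $N$, regardless of the size of the profits. Lemma 6 completes the proof. □

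### 4.3 Totally unimodular matrices of bounded branch-width

**Proposition 3.** *Suppose that $[A\ B\ I]$ is TU and has branch-width bounded by a constant. Then the DBLP is solvable in time polynomial in the input size and $\|t\|_\infty$, and $\operatorname{xc}(P)\le(n+m+\|t\|_\infty)^{O(1)}$.*

*Proof.* Since $C$ is TU, a binary response is optimal if and only if it is optimal for the follower's linear relaxation. The follower's columns have full row rank. Hence a feasible relaxation has an optimal dual solution $\pi^T=t_F^TC_F^{-1}$ for some basis $F$. The entries of $C_F^{-1}C$ are $0,\pm1$, so $\theta=C^T\pi$ is integral and $\|\theta\|_\infty\le m\|t\|_\infty$.

By complementary slackness, a solution of $Cz=b$ is bilevel feasible if and only if some integer $\theta$ in the row space of $C$ satisfies this bound and, for every follower variable $j$,
$$t_j>\theta_j\Rightarrow z_j=1,\qquad t_j<\theta_j\Rightarrow z_j=0 .$$
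The states at leaf $j$ are the pairs $(z_j,\theta_j)$ permitted by the bound and these implications.

Write $C=[I\ C']$ and $D=[-C'^T\ I]$. Then $\theta$ lies in the row space of $C$ if and only if $D\theta=\mathbf 0$. The matrix $D$ represents the dual matroid of $C$, and duality preserves the width of each edge [21].

We add the partial sum $D_{J_v}\theta_{J_v}$ to the state, and reject it unless it lies in $\operatorname{span}D_{\bar J_v}$. As with $s_v$, these tests enforce exactly $D\theta=\mathbf 0$. At most $(2Nm\|t\|_\infty+1)^w$ sums pass the test at a node. The result follows from Lemma 6. □

## 5 Tractability dichotomies

### 5.1 Main results

**Theorem 1.** *For a column class $\mathcal E$, the following are equivalent.*

(i) *$\ell(E)$ is bounded over $E\in\mathcal E$.*

(ii) *The instances of $DBLP(\mathcal E)$ satisfy $\operatorname{xc}(P)\le(n+m)^{O(1)}$.*

(iii) *They satisfy $\operatorname{xc}(P)\le f(m)n^{O(1)}$ for some function $f$.*

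*If these conditions hold, $DBLP(\mathcal E)$ is solvable in polynomial time. If they fail and $\mathcal E$ is recursively enumerable, it is W[1]-hard with parameter $m$.*

*Proof.* Proposition 2 shows that (i) implies (ii) and gives the algorithm. Clearly (ii) implies (iii).

Suppose that (i) fails. For every $h$, Lemmas 2 and 3 give instances with a fixed number of rows, $n=O(q^2)$ and $\operatorname{xc}(P)\ge q^{h/2}$, for arbitrarily large $q$. The exponent in (iii) would have to be at least $h/4$ for every $h$. Hence (iii) fails.

For hardness, take a graph with $q$ vertices and a clique size $h$. Enumerate $\mathcal E$ until a matrix satisfying Lemma 3 appears. The time for this search and the matrix found depend only on $h$. Lemma 2(ii) then gives an equivalent instance with $O(q^2)$ variables and numbers of $O(\log q)$ bits, where the constants depend only on $h$. This is a parameterized reduction. □

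**Theorem 2.** *For a column class $\mathcal E$ of TU matrices, the following are equivalent.*

(i) *$\operatorname{bw}(E)$ is bounded over $E\in\mathcal E$.*

(ii) *The instances of $DBLP(\mathcal E)$ satisfy $\operatorname{xc}(P)\le(n+m+\|t\|_\infty)^{O(1)}$.*

(iii) *They satisfy $\operatorname{xc}(P)\le f(m)(n+\|t\|_\infty)^{O(1)}$ for some function $f$.*

*Let $t$ be written in unary. If these conditions hold, $DBLP(\mathcal E)$ is solvable in polynomial time. If they fail and $\mathcal E$ is recursively enumerable, it is W[1]-hard with parameter $m$.*

*Proof.* Repeat the proof of Theorem 1, using Proposition 3 and Lemma 4. The minor and the signs in Lemma 4 can be found by a finite search that does not depend on $q$. Since $H<q^2$, the instances have $n+\|t\|_\infty=O(q^2)$. □

**Remark 1.** The hard instances have $c=\mathbf 0$, $d\in\{\pm1\}^{n_2}$, and only unit columns in $B$. Both hardness results also hold for a pessimistic follower, because the response in Lemma 1(ii) is unique.

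**Remark 2.** For $m\ge2$, the TU matrix $[I_m\ \mathbf 1]$ has a circuit of length $m+1$ and branch-width one. Its class is W[1]-hard in general, but polynomial with unary profits. Transportation matrices with a fixed number $p$ of sources, together with the unit columns, have circuits of length at most $2p+2$. That class is polynomial for any number of sinks and any profits, although $|\mathbf B|$ can be exponential.

### 5.2 The size of the value function table

The next theorem shows that, in the worst case, the table of [24] gives a formulation of optimal size up to a constant factor in the exponent.

**Theorem 3.** *Every instance satisfies $\operatorname{xc}(P)\le2n|\mathbf B|$. For every $h\ge2$, there are arbitrarily large instances with columns from $T_h$, $m=2h$ rows, and*
$$\operatorname{xc}(P)\ge\max\left\{|\mathbf B|^{1/7},\ n^{m/12}\right\}.$$

*Proof.* Let $\psi_k(\beta)$ be the follower's optimal profit using the first $k$ items. Then
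$$\psi_k(\beta)=\max\{\psi_{k-1}(\beta),\ t_k+\psi_{k-1}(\beta-a_k)\},$$
where $a_k$ is the $k$th column of $A$ and the second term requires $\beta\ge a_k$.

Build a layered network whose nodes record the remaining right-hand side, starting from $b$. The first layers decide the leader's variables. The other layers decide $y_{n_2},\dots,y_1$, and contain only the arcs that attain the maximum in this recursion. Paths through all layers correspond exactly to points of $IR$. There are at most $2n|\mathbf B|$ arcs, so the unit flow formulation gives the upper bound.

For the lower bound, apply Lemma 5 with a power of two $q\ge(5h)^{22}$. Here $\Gamma=1$, so $b_i\le2q+2hq^2$. Consequently,
$$|\mathbf B|\le(5hq^2)^{2h},\qquad n\le12h^2q^2\le q^3 .$$
Lemma 2 gives $\operatorname{xc}(P)\ge q^{h/2}\ge n^{m/12}$. Since $22(\log_21.5-4/7)>2/7$, it also gives
$$\operatorname{xc}(P)\ge q^{h\log_21.5}\ge q^{4h/7}(5h)^{2h/7}\ge|\mathbf B|^{1/7}.\qquad\square$$

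For these instances, the system $Ay+Bx\le b$ with the variable bounds is already integral. The lower bound is thus due entirely to the follower's optimality.

### 5.3 The role of the assumptions

For TU classes, hardness persists in the zero-sum setting used for interdiction. The proof shows the connection with the spike functions of [11].

**Proposition 4.** *For TU classes, the W[1]-hardness statements of Theorems 1 and 2 remain true when $d=-t$.*

*Proof.* We replace the instance of Section 3.1. For each $j\in J$ and $\sigma\in S_j$, give each player two variables with column $\alpha_j$. Both items have profit $p_{j\sigma}$. The leader's two variables have objective coefficients $-p_{j\sigma}\pm1$. Set $b=A\mathbf 1=B\mathbf 1$ and $d=-t$.

Write $s^+=\max\{s,0\}$. By total unimodularity and duality, the follower's optimal profit is
$$\min_{\pi\ge\mathbf 0}\Big\{\pi^T(b-Bx)+2\sum_{j,\sigma}(p_{j\sigma}-\pi^T\alpha_j)^+\Big\}.$$
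Put $\delta_{j\sigma}=\pi^T\alpha_j-p_{j\sigma}$. Maximizing first over $x$ shows that the leader's optimal value is
$$\begin{aligned}
&\max_{\pi\ge\mathbf 0}\sum_{j,\sigma}\left[(\delta_{j\sigma}+1)^++(\delta_{j\sigma}-1)^+-2\delta_{j\sigma}^+-2p_{j\sigma}\right]\\
&\qquad=-\mathbf 1^Tt+\max_{\pi\ge\mathbf 0}\sum_{j,\sigma}(1-|\delta_{j\sigma}|)^+ .
\end{aligned}$$
For each $j$, at most one term of the last sum is positive. The sum is therefore at most $r$. It equals $r$ exactly when there is $\theta\in\prod_jS_j$ with $\pi^T\alpha_j=p_{j\theta_j}$ for all $j$.

In that case, $(\pi-M\mathbf 1)/L$ shows that $\theta\in\Theta$. Conversely, for $\theta\in\Theta$, the vector $\bar\pi$ of Lemma 1 attains $r$. Hence the optimal value is $r-\mathbf 1^Tt$ if and only if $\Theta\ne\emptyset$, and the same reductions apply. □

In single-level programming, the algorithm of [6] does not need total unimodularity. In Theorem 2 this assumption cannot be dropped.

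**Proposition 5.** *There is a column class of 0–1 matrices of branch-width at most two, each TU after the deletion of one row, for which condition (iii) of Theorem 2 fails. The DBLP for this class is W[1]-hard in $m$ with $t$ in unary.*

*Proof.* Start with the list system of Lemma 5, possibly with values deleted as in Lemma 2(ii). Put
$$\omega_j=\sum_i(|J|+1)^{i-1}\alpha_{ij},$$
where $\alpha_{ij}$ is the $i$th entry of $\alpha_j$. For $g\in\{0,\pm1\}^J$, the entries of $T_hg$ have absolute value at most $|J|$. Hence $\omega^Tg=0$ if and only if $T_hg=\mathbf 0$.

For each $j\in J$, take a separate path with $2\omega_j$ edges. Form the incidence matrix of the inner vertices and the edges. Add one row with ones on the odd-numbered edges of every path, and append the missing unit columns. Without the added row, this matrix is TU. If the columns are listed along the paths, each initial segment shares at most two nonzero rows with the remaining columns. Thus the branch-width is at most two.

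The kernel vectors supported on the edge columns are exactly those that alternate between $g_j$ and $-g_j$ along path $j$, where $\omega^Tg=0$.

Give the first edge of path $j$ the list $S_j$, and every other edge the list $\{0\}$. Build the instance of Section 3.1 on the edge columns with two changes: set $\Gamma=1$, and let $M$ be one plus the sum of $|L\sigma\pm1|$ over all items. For fixed $h$, we have $n=O(q^2)$ and $\|t\|_\infty=O(q^4)$. We claim that Lemma 1 holds with the original set $\Theta$, extended by zeros.

For part (i), every circuit $g$ of $T_h$ extends along the paths to a kernel vector with entries $0,\pm1$. The same exchange argument gives $g^T\theta=0$.

For part (ii), let $\beta=Ay(\theta)$. A feasible response with $Ay\ne\beta$ loses at least $M$ in the term $M\mathbf 1^TAy$, and gains at most $M-1$ in the remaining terms. If $Ay=\beta$, the numbers of selected items per column differ from those of $y(\theta)$ by a kernel vector. The second edge of each path has two items, one of which is selected by $y(\theta)$. Thus the corresponding $g$ lies in $\{0,\pm1\}^J$, so $T_hg=\mathbf 0$ and $g^T\theta=0$. The profit difference can therefore be computed from the reduced profits $L(\sigma-\theta_j)\pm1$, and it is negative unless $y=y(\theta)$.

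This proves the claim. The proofs of Lemma 2 and of the lower bounds in Theorem 1 now apply. □

Finally, the W[1]-hardness depends on the upper bounds on the follower's variables. Without them, complementary slackness [24] makes the set of optimal responses downward closed, and standard Graver basis arguments give a short description of it.

**Proposition 6.** *Let $\mathbb Y=\mathbb Z_+^{n_2}$. Suppose that $A$ has no zero column and that $A$ and $B$ have entries in $\{0,\dots,\Delta\}$. Then the DBLP is solvable in time $f(m,\Delta)$ times a polynomial in the input size.*

*Proof.* Among the items with the same column, keep one with lexicographically largest $(t_j,d_j)$. This does not change the optimal value. Add nonnegative integer slack variables. The follower now has a matrix $\hat A$ with $r\le(\Delta+1)^m+m$ columns.

Let $K=(2m\Delta+1)^m$. By Proposition 1(ii), $\hat y$ is optimal for the right-hand side $\hat A\hat y$ if and only if no integer $g\in\ker\hat A$ satisfies
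$$\|g\|_1\le K,\qquad t^Tg>0,\qquad \hat y+g\ge\mathbf 0 .$$
This condition depends only on the pattern $(\min\{\hat y_j,K\})_j$.

Enumerate the $(K+1)^r$ patterns and keep those that pass the test. Each pattern fixes some variables and imposes $K\le\hat y_j\le\|b\|_\infty$ on the others. What remains is a single-level integer program with variable bounds, $m$ equations and coefficients at most $\Delta$. It is solvable within the stated time by [10]. □

## 6 Conclusions

We classified binary bilevel programs with bounded nonnegative coefficients by their permitted columns. The number of constraints can be removed from the exponent exactly when the circuits have bounded length. For TU matrices and unary profits, the condition becomes bounded branch-width. These statements are unconditional for extended formulations. For algorithms, necessity assumes FPT ≠ W[1] and a recursively enumerable class.

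Three questions remain open. First, we do not know whether the exponent $1/7$ in Theorem 3 can be raised to $1-o(1)$. Second, for circuits of length $\ell$, our lower bound on the exponent of $n$ has order $\sqrt\ell$, far below the upper bound from Proposition 2. Third, Proposition 5 shows that a classification for unary profits beyond TU matrices needs a parameter other than branch-width.
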